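\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the approximate consistency of multithreshold linear classifiers in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multithreshold linear classifier projects the data on one direction and cuts the line into labelled intervals. Fix the number $k$ of thresholds and any $\gamma>0$. We show that such a classifier with 0/1 risk at most $(1+\gamma)\,\opt+\varepsilon$ can be found in time polynomial in the dimension and in $1/\varepsilon$, for arbitrary labels, whenever the features have a log-concave density. To our knowledge this is new even for one threshold, where a constant factor was the best guarantee for an algorithm that returns a halfspace. We also show that if instead each of the two classes is log-concave, then no efficient statistical query algorithm finds a projection within any constant factor of the best one.
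\end{abstract}

\section{Introduction}

The quality of a classifier $f:\R^d\to\{-1,+1\}$ is measured by its risk
$$
\risk(f)=\Pr[f(x)\ne y].
$$
Minimizing it is hard already for linear models \cite{fgkp,gr}, so practical methods minimize a surrogate. The Multithreshold Entropy Linear Classifier (MELC \cite{melc}) does this in the class
$$
\mathcal M_k=\{x\mapsto g(\ip vx):\ v\in\R^d,\ g:\R\to\{-1,+1\}\text{ has at most $k$ jumps}\},
$$
with $k$ determined by the data. Czarnecki \cite{cz} asked whether it is consistent, that is, whether it approaches the least risk of a multithreshold model. He showed this for separable classes and for radial Gaussian classes, and in general he bounded the balanced error by the square root of the objective. That bound does not compare the selected projection with the best one, and the objective has local optima. We study the question behind his work: how close to
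$$
\opt_k=\inf_{f\in\mathcal M_k}\risk(f)
$$
can a projection found by \emph{any} efficient method be?

Two limits hold even for Gaussian features. Risk $\opt_1+\varepsilon$ cannot be reached in time polynomial in $d$ and $1/\varepsilon$, under standard lattice assumptions \cite{dkr}. For statistical query algorithms the degree of the polynomial must also grow with $k$ \cite{dkz}. The best one can hope for is thus risk $(1+\gamma)\opt_k+\varepsilon$ in polynomial time for every fixed $k$ and $\gamma$.

Much is known for $k=1$. For halfspaces through the origin, Awasthi, Balcan and Long \cite{abl} obtained a constant factor under isotropic log-concave distributions. Daniely \cite{daniely} obtained the factor $1+\gamma$ on the sphere, with an output which is not a halfspace. He asked for extensions to log-concave distributions and to functions of several halfspaces, and for a \emph{proper} algorithm, one whose output lies in the class. A proper scheme for Gaussian data and halfspaces through the origin was given in \cite{dkktz}. Recently Zheng \cite{zheng} gave a proper constant-factor algorithm for affine halfspaces under all log-concave distributions.

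For larger $k$, the members of $\mathcal M_k$ are functions of $k$ halfspaces. Under Gaussian data such functions can be learned properly to error $\opt+\varepsilon$, in time exponential in $1/\varepsilon$ \cite{tv}. The factor $1+\gamma$ is obtained in \cite{dikm} for Gaussian-smooth distributions by partitioning the space, and \cite{dkm} treats log-concave distributions by combining weak partial learners. These two approaches assemble many local hypotheses, whereas we want a single projection.

Our main result, Theorem~\ref{th:main}, is a proper $(1+\gamma)$-approximation in polynomial time for every fixed $k$ and every log-concave distribution of the features. Nothing is assumed about the labels, and the intervals may be arbitrarily thin or far in the tails. For multithreshold models this answers the three questions of Daniely at once. Theorem~\ref{th:lower} shows that the result does not extend to two log-concave classes.

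The proof uses the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved in the recent preprints \cite{bkl,bk}. From it we derive a search over projections with constant accuracy (Section~\ref{sec:search}) and a way of locating a rare slab among noise (Section~\ref{sec:list}). In Section~\ref{sec:main} we surround the unknown thresholds by explicit slabs whose mass is comparable to the current risk. Constant accuracy is enough inside these slabs, and convexity controls what happens outside.

\section{Log-concave data}

Throughout, $Q$ is the law of $x$, and we may assume $d\ge2$. We write $Q_A$ for $Q$ conditioned on $A$, $\|\ell\|_\nu=(\E_\nu\ell^2)^{1/2}$ and $\|\ell\|_A=\|\ell\|_{Q_A}$. The Euclidean norm of a vector or tensor is $|\cdot|$. Constants $C,c>0$ may change from line to line and may depend on parameters that are held fixed, but never on $d$ or on the distribution. The sign $\asymp$ means equality up to such constants. \emph{With high probability} means that the failure probability can be made smaller than any prescribed constant. We count arithmetic operations and ignore rounding in eigenvalue computations and convex programs.

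We use the following known facts.
\begin{itemize}
\item[(L1)] Log-concavity is preserved by marginals, convolutions and restrictions to convex sets. An isotropic log-concave density on $\R$ or $\R^2$ is at most $C\exp(-c|x|)$, and on $\R$ it is at least $c$ between its quartiles \cite{lv}. If $q$ is a log-concave density on $\R$ with distribution function $F$, then $1-F$ is log-concave and $q\circ F^{-1}$ is concave on $(0,1)$ \cite{bobkov}.
\item[(L2)] If $\nu$ is log-concave and $p$ is a polynomial of degree $n$, then $\E_\nu p^4\le C(n)(\E_\nu p^2)^2$ \cite{cw}.
\item[(L3)] (KLS \cite{bkl,bk}.) If $\nu$ is log-concave with covariance $\Sigma$, then $\Var_\nu p\le C\,\E_\nu\ip{\Sigma\nabla p}{\nabla p}$ for all smooth $p$, with $C$ universal.
\end{itemize}

By (L1), every nonzero affine function $\ell$ satisfies
\begin{equation}\label{eq:anti}
\nu(|\ell|\le s\|\ell\|_\nu)\le Cs .
\end{equation}
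The \emph{overlap} of two probability measures is the mass of their minimum. By \eqref{eq:anti}, two log-concave measures with overlap at least $\alpha$ give norms on affine functions that agree within a factor $C(\alpha)$.

By (L2) and Chebyshev's inequality, applied to the Gram matrix of an orthonormal basis, $d^{C}$ samples from a log-concave $\nu$ estimate $\E_\nu p^2$ within a factor $2$ for all $p$ of degree at most $n$ at once. We also use VC bounds \cite{vapnik} for slabs and for $\mathcal M_k$.

The first lemma says that a convex set which thins out along a direction cannot reappear further on.

\begin{lemma}\label{lem:collar}
Let $Q$ be log-concave, $A$ convex and $\ell$ affine and nonconstant. The numbers $a_j=Q(A\cap\{|\ell-2j|\le1\})$, $j\in\mathbb Z$, form a log-concave sequence without internal zeros. If $6a_{-1}<a_0+a_1$, then $Q(A\cap\{\ell<-1\})\le2a_{-1}$.
\end{lemma}
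\begin{proof}
By (L1), the $a_j$ are equally spaced values of a log-concave function. Under the hypothesis either $a_0>2a_{-1}$ or $a_1>4a_{-1}$. Since $a_0^2\ge a_{-1}a_1$, in both cases $a_0\ge 2a_{-1}$. Hence $a_{j-1}\le a_j/2$ for all $j<0$.
\end{proof}

The second says that nearby slices through the bulk look alike.

\begin{lemma}\label{lem:slice}
Let $(U,V)$ be isotropic and log-concave in $\R^2$, and let $u_0$ be the median of $U$. For $|u-u_0|\le c$, the density of $V$ given $U=u$ is at most $C\exp(-c|t|)$. Its total variation distance from the density of $V$ given $U=u_0$ tends to $0$ with $|u-u_0|$, uniformly over all such pairs $(U,V)$.
\end{lemma}
\begin{proof}
The first claim follows from (L1). For the second, take densities $\varphi_i$ with medians $u_{0,i}$, and points $u_i$ with $u_i-u_{0,i}\to0$. A subsequence converges weakly to an isotropic log-concave density $\varphi$, and then locally uniformly away from the boundary of its support \cite{shd}. Both $u_i$ and $u_{0,i}$ tend to the median $u_\infty$ of the limit. The line $U=u_\infty$ meets the interior of the support, so it meets the boundary in at most two points. By dominated convergence, $\varphi_i(u_i,\cdot)$ and $\varphi_i(u_{0,i},\cdot)$ both tend in $L^1$ to $\varphi(u_\infty,\cdot)$, which has positive integral.
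\end{proof}

\section{Searching over projections}\label{sec:search}

We need a form of (L3) that also makes sense for weighted samples.

\begin{definition}[Regularity]
Let $M\ge1$. A probability measure with nonsingular covariance is $(n,M)$-regular if, in coordinates that make it isotropic, every polynomial $p$ of degree at most $n$ satisfies
$$
\Var p\le\sum_{i\ge1}M^i\,\E|\nabla^ip|^2 .
$$
\end{definition}

For an isotropic measure, define the cumulant tensors $\kappa_j$ and the Appell tensors $A_j(x)$, both symmetric, by the formal series
$$
\Gamma(t)=\log\E e^{\ip tx}=\sum_j\frac{\ip{\kappa_j}{t^{\otimes j}}}{j!},\qquad
e^{\ip tx-\Gamma(t)}=\sum_j\frac{\ip{A_j(x)}{t^{\otimes j}}}{j!}.
$$
A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two nonempty sets. Iterating a Poincar\'e inequality as in the next proof is a familiar device \cite{ks,bk}.

\begin{lemma}\label{lem:cum}
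For an isotropic $(n,M)$-regular measure and $j\le n$:
\begin{itemize}
\item[(a)] $\E\ip T{A_j}^2\le(j!)^2(2M)^j|T|^2$ for every symmetric tensor $T$;
\item[(b)] $|\ip{\kappa_j}{u^{\otimes j}}|\le(j-1)!\,(2M)^{j/2}$ for $|u|\le1$;
\item[(c)] every flattening of $\kappa_j$ has operator norm at most $C(n,M)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $A_0=1$ and $\E A_j=0$ for $j\ge1$. The entries of $\nabla^i\ip T{A_j}$ are $\frac{j!}{(j-i)!}\ip{T'}{A_{j-i}}$, where $T'$ runs over the slices of $T$ with $i$ indices fixed. So (a) follows by induction from $\sum_{i\ge1}M^i(2M)^{j-i}\le(2M)^j$.

Differentiating $\Gamma$ gives $\ip{\kappa_j}{u^{\otimes j}}=\E[\ip ux\ip{A_{j-1}}{u^{\otimes(j-1)}}]$. The Cauchy--Schwarz inequality and (a) give (b).

By (a), the matrices $E_{ab}=\E[A_a\otimes A_b]/(a!\,b!)$ have bounded operator norms. Moreover
$$
\Gamma(s+t)-\Gamma(s)-\Gamma(t)=\log\Big(1+\sum_{a,b\ge1}\ip{s^{\otimes a}}{E_{ab}t^{\otimes b}}\Big).
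$$
Compare the terms of bidegree $(a,b)$. The $(a,b)$ flattening of $\kappa_{a+b}$ is a fixed linear combination of tensor products of these matrices, composed on both sides with the orthogonal projections onto symmetric tensors. This proves (c).
\end{proof}

Part (c) implies that cumulants have gradients of low complexity, in the sense of Chatterjee and Dembo \cite{cd}. We list these gradients by random contraction, a method taken from tensor decomposition \cite{mss}.

\begin{lemma}\label{lem:net}
Fix $j$, $C_0$ and $\zeta>0$. Let $T$ be a symmetric tensor of order $j$ on $\R^d$ whose flattenings have norm at most $C_0$, and let $F(v)=\ip T{v^{\otimes j}}$. In time $d^C$ one can compute a set which with high probability comes within $\zeta$ of $\nabla F(v)$ for every $|v|\le1$.
\end{lemma}
\begin{proof}
The case $j=1$ is trivial. Otherwise $\nabla F(v)=jJv$, where $J=T(v,\dots,v,\cdot,\cdot)$. For $j\ge3$ we have $|J|\le C_0$. For $j=2$ we read the hypothesis as including $|T|\le C_0$, and the lemma is applied only in that form.

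Put $\eta=\zeta/(8j)$ and suppose we have a symmetric $J'$ with $\|J'-J\|_{\rm op}\le\eta$. The eigenvectors of $J'$ with eigenvalues of modulus above $2\eta$ span a space of dimension at most $(C_0/\eta)^2$, by Weyl's inequality. This space comes within $3\eta$ of $Jv$. So a net of constant size in it comes within $\zeta/2$ of $\nabla F(v)$. For $j=2$ take $J'=T$.

For $j\ge3$ let $J'=T(g_1,\dots,g_{j-2},\cdot,\cdot)$. Suppose first that $g_i=v+z_i/L$ with independent standard Gaussian vectors $z_i$. For $d_1\times d_2$ matrices $X_a$ and independent standard Gaussian numbers $z(a)$ one has \cite{tropp}
$$
\E\Big\|\sum_az(a)X_a\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big(\Big\|\sum_aX_aX_a^T\Big\|,\Big\|\sum_aX_a^TX_a\Big\|\Big)^{1/2}.
$$
The two quantities under the root are squared norms of flattenings. Applying this to one $z_i$ at a time, a term of $J'-J$ that contains $h$ Gaussian vectors has expected norm at most $C(\sqrt{\log d}/L)^h$. Thus for $L^2=C\log d$ we have $\|J'-J\|_{\rm op}\le\eta$ with probability at least $1/2$.

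The algorithm draws $g_i=z_i/L$. The density of the former law with respect to this one has second moment at most $\exp(jL^2)$. By Cauchy--Schwarz the draw succeeds for a given $v$ with probability at least $\exp(-jL^2)/4\ge d^{-C}$. After $d^{C'}$ draws we have succeeded for all $v$ in a net of the unit ball of small constant mesh, since that net has $C^d$ points. Finally, $\nabla F$ is $C$-Lipschitz on the ball.
\end{proof}

Below, each point carries a random \emph{colour} $\chi$ with at most six values. Part of an unknown projection behaves like Gaussian noise. We replace that part by a random offset, as was done for Gaussian data in \cite{dkktz}.

\begin{proposition}[Search]\label{prop:search}
For all $r$, $M$ and $\delta>0$ there is $n$ with the following property. Let $\mu_1,\dots,\mu_r$ be coloured, finitely supported, $(n,M)$-regular measures on $\R^d$, and let $\sigma_1,\dots,\sigma_r>0$. In polynomial time one can compute a list of $d^C$ vectors for which, with high probability, the following holds.

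If $\Var_{\mu_i}\ip{v^*}x\le\sigma_i^2$ for all $i$, then there are a listed $v$ and Gaussian variables $\xi_i$, possibly constant and independent of the data, such that
$$
\Big|\E_{\mu_i}\Big[\one_{\chi=a}\,\phi\Big(\frac{\ip vx+\xi_i}{\sigma_i}\Big)\Big]-\E_{\mu_i}\Big[\one_{\chi=a}\,\phi\Big(\frac{\ip{v^*}x}{\sigma_i}\Big)\Big]\Big|\le\delta
$$
for all $i$, all colours $a$ and all $1$-Lipschitz $\phi:\R\to[0,1]$. Moreover $\Var_{\mu_i}\ip vx+\Var\xi_i\ge\Var_{\mu_i}\ip{v^*}x$.
\end{proposition}
\begin{proof}
Let $\Sigma_i$ be the covariance of $\mu_i$ and $L_i=\Sigma_i^{1/2}/\sigma_i$. Choose coordinates for $v$ in which $|v|^2=\frac1r\sum_i|L_iv|^2$, so that $\|L_i\|_{\rm op}\le\sqrt r$. With the tensors of $\mu_i$ computed in isotropic position, consider the forms
$$
\ip{\kappa_j}{(L_iv)^{\otimes j}}\quad(3\le j\le n),\qquad
\ip{\E[\one_{\chi=a}A_j]}{(L_iv)^{\otimes j}}\quad(1\le j\le n).
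$$
The tensors of the first kind have bounded flattenings, and those of the second kind have bounded Euclidean norm, by Lemma~\ref{lem:cum}. Let $\zeta$ be the reciprocal of a large integer. Lemma~\ref{lem:net} gives a set $\mathcal N$ of bounded vectors that comes within $\zeta$ of the gradients of all these forms on the unit ball.

Branch over all choices of multiples $\tau_i\le1$ of $\zeta$. On one branch $\tau_i-\zeta\le|L_iv^*|^2\le\tau_i$. Start with the convex set $\mathcal C=\{u:|L_iu|^2\le\tau_i\text{ for all }i\}$, which lies in the unit ball. Add its shortest vector $v$ to the list. Then, for each $g\in\mathcal N$, recurse on
$$
\mathcal C\cap\{u:\ip g{u-v}\ge\zeta\}
$$
if this set is nonempty. Its shortest vector $v'$ satisfies $|v'|^2\ge|v|^2+|v'-v|^2\ge|v|^2+c\zeta^2$. So the depth is bounded and the list has size $d^C$.

Suppose $v^*\in\mathcal C$ and $|F(v)-F(v^*)|>3\zeta$ for one of our forms $F$. We may take $\mathcal N=-\mathcal N$. The mean value theorem then gives $g\in\mathcal N$ with $\ip g{v^*-v}\ge\zeta$, so $v^*$ survives in a child. Hence some listed $v$ matches $v^*$ within $3\zeta$ on every form and has $|L_iv|^2\le|L_iv^*|^2+\zeta$.

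Give $\xi_i/\sigma_i$ the variance $(|L_iv^*|^2-|L_iv|^2)_+$, and the mean that makes the means of the two projections equal. Centre both projections. For either of them, say $Z$, with direction $u$,
$$
\E[\one_{\chi=a}e^{sZ}]=\E[e^{sZ}]\sum_j\ip{\E[\one_{\chi=a}A_j]}{(L_iu)^{\otimes j}}\frac{s^j}{j!}.
$$
So the moments $\E[\one_{\chi=a}Z^j]$, $j\le n$, of the two projections differ by at most $C(n,M)\zeta$. By Lemma~\ref{lem:cum}(b), the series $\E e^{sZ}$ is dominated up to order $n$ by $(1-\sqrt{2M}s)^{-1}$. Thus $|\E Z^j|\le j!\,(2M)^{j/2}$ for $j\le n$.

This implies the claim if $n$ is large and then $\zeta$ is small. Otherwise there would be two tight sequences of measures on $\R$, at bounded-Lipschitz distance at least $\delta$, whose subsequential limits have the same moments, bounded by $j!\,(2M)^{j/2}$. Such moments determine a measure, a contradiction.
\end{proof}

\begin{observation}\label{obs:search}
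Let $\mu_1,\dots,\mu_r$ be coloured log-concave measures, given by $d^C$ samples each, and let $\sigma_i^2/16\le\Var_{\mu_i}\ip{v^*}x\le\sigma_i^2/2$. With high probability the list contains a $v$ for which there are offsets $\xi_i$ with
$$
\big|\Pr\nolimits_{\mu_i}[\chi=a,\ \ip vx+\xi_i>t]-\Pr\nolimits_{\mu_i}[\chi=a,\ \ip{v^*}x>t]\big|\le\delta\quad\text{for all }i,a,t.
$$
\end{observation}
\begin{proof}
Empirical and true second moments of polynomials agree within a factor $2$. By (L3) the empirical measures are therefore $(n,M)$-regular with $M$ universal. Apply Proposition~\ref{prop:search} with accuracy $c\delta^2$ to ramps of width $c\delta$. The density of $\ip{v^*}x/\sigma_i$ is bounded, and by the VC bound all coloured halfspaces have nearly their true probabilities.
\end{proof}

\section{Recovering the shape of a hidden component}\label{sec:list}

A thin interval of the best classifier may form only a small part of the points that we currently misclassify. We need its shape up to a constant factor in every direction. This is a list-decoding problem. It was solved for Gaussians in \cite{ik}, and with a guarantee in relative Frobenius norm, which does not detect a single thin direction, in \cite{dklpp}. We combine the multifilter method of \cite{dks18} with Proposition~\ref{prop:search}.

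\begin{proposition}[List of norms]\label{prop:list}
Fix $\alpha>0$. From $d^C$ samples of an arbitrary distribution $P$ one can compute in time $d^C$ a list of Euclidean norms on affine functions with the following property. If $\nu$ has a log-concave density and overlap at least $\alpha$ with $P$, then with high probability some listed norm is within a factor $C(\alpha)$ of $\|\cdot\|_\nu$.
\end{proposition}
\begin{proof}
We choose constants in the order $s,M,\beta,\rho,n$, all depending only on $\alpha$. Give each of the $N$ sample points the weight $1/N$. Call a point an \emph{inlier} if it comes from the part $\min(P,\nu)$ of $P$. With high probability:
\begin{itemize}
\item the inliers have total weight at least $\alpha/2$;
\item the weighted sum of $p^2$ over the inliers is at most $2\E_\nu p^2$ for all $p$ of degree at most $n$;
\item the inliers in any slab $A$ have weight at most $\nu(A)+\rho$, where $\rho\le\alpha/16$.
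\end{itemize}

The algorithm lowers the weights $\omega$, and sometimes branches. Let $\mu$ be $\omega$ normalized. A branch is abandoned if the total weight falls below $\alpha/4$ or the covariance becomes singular. We exhibit a branch on which the inliers always keep weight at least $\alpha/4$.

While they do, \eqref{eq:anti} shows that weight at least $\alpha/8$ lies in $\{|\ell|\ge c\alpha\|\ell\|_\nu\}$. Therefore
\begin{equation}\label{eq:dom}
\|\ell\|_\nu\le C(\alpha)\|\ell\|_\mu\quad\text{for all affine }\ell .
\end{equation}
Use coordinates in which $\mu$ is isotropic. By \eqref{eq:dom} and (L3), $\Var_\nu h\le C(\alpha)\E_\nu|\nabla h|^2$ for vector-valued polynomials $h$. If $\deg h\le n$, summing over the inliers gives
$$
\tfrac\alpha4|\E_\nu h|^2\le2\E_\mu|h|^2+4\Var_\nu h .
$$
Hence $\E_\nu|h|^2\le C(\alpha)(\E_\mu|h|^2+\E_\nu|\nabla h|^2)$. Applying this to $h=\nabla p,\nabla^2p,\dots$ we get
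\begin{equation}\label{eq:var}
\Var_\nu p\le\sum_{i\ge1}M_0^i\,\E_\mu|\nabla^ip|^2 ,
\end{equation}
where $M_0\ge1$ depends on $\alpha$ but not on $n$. Put $M=M_0/s^3$.

\emph{Irregular case.} Regularity is tested by an eigenvalue computation. If $\mu$ is not $(n,M)$-regular, we find $p$ with $\Var_\mu p=1$ and, by \eqref{eq:var}, $\Var_\nu p\le s^3$. The inliers with $|p-\E_\nu p|>s$ have weight at most $2s$. Let $a_-\le a_+$ be the $\alpha/8$ and $1-\alpha/8$ quantiles of $p$ under $\mu$.

If $a_+-a_->4s$, branch over the sample points $x_0$ and keep only the points with $|p-p(x_0)|\le2s$. Every branch loses at least a fraction $\alpha/8$ of its weight, so this happens $O(\alpha^{-1}\log(4/\alpha))$ times along a path. On some branch the inliers lose at most $2s$.

If $a_+-a_-\le4s$, then $|a_--\E_\nu p|\le5s$. Multiply the weights by $1-(p-a_-)^2/\max(p-a_-)^2$, with the maximum over the current support. This deletes a point, so it happens at most $N$ times along a path. The weighted sum of $(p-a_-)^2$ is at least $\alpha/4$, and the inliers contribute at most $4s^3+50s^2$. So all such steps together cost the inliers at most $216s^2/\alpha$.

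Choose $s$ so that the irregular case costs the inliers at most $\alpha/8$ in total.

\emph{Regular case.} Add $\|\cdot\|_\mu$ to the list. Run Proposition~\ref{prop:search} on $\mu$ with one colour, $\sigma=1$ and $\delta=\alpha\beta/16$. Branch over all listed $v$ and all slabs perpendicular to $v$, of which $O(N^2)$ are distinct on the sample. Delete the inside or the outside of the slab, provided this removes at least a fraction $c_1=c_1(\alpha,M)$ of the weight. Again this happens a bounded number of times along a path, so the whole tree has polynomial size.

Suppose $\Var_\nu\ell\ge\beta^3\Var_\mu\ell$ for all affine $\ell$. By \eqref{eq:dom}, also $|\E_\nu\ell-\E_\mu\ell|^2\le C\Var_\mu\ell$. Thus $\|\cdot\|_\mu\asymp\|\cdot\|_\nu$ and we are done.

Otherwise some $\ip{v^*}x$ has variance $1$ under $\mu$ and less than $\beta^3$ under $\nu$. For small $\beta$, it lies in an interval of radius $\beta$ with $\mu$-probability at least $\alpha/8$. So for some listed $v$, the variable $\ip vx+\xi$ lies in an interval of radius $2\beta$ with probability at least $\alpha/16$. For small $\beta$ this forces $\Var\xi\le1/2$, and hence $\Var_\mu\ip vx\ge1/2$. Fixing $\xi$, we obtain $\ell=\ip vx-a$ with
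$$
\mu(|\ell|\le2\beta)\ge\alpha/16,\qquad\mu(|\ell|>1/2)\ge c(M).
$$
The second bound is the Paley--Zygmund inequality, with the fourth moment bounded by Lemma~\ref{lem:cum}(b). Let $c_1$ be the smaller of the two constants.

If $\|\ell\|_\nu\ge\sqrt\beta$, deleting $\{|\ell|\le2\beta\}$ costs the inliers at most $C\sqrt\beta+\rho$, by \eqref{eq:anti}. If not, deleting $\{|\ell|>1/2\}$ costs them at most $8\beta$. Since $c_1$ does not depend on $\beta$ or $\rho$, we can choose these so that the regular case also costs at most $\alpha/8$ in total. Finally take $n\ge4$ as Proposition~\ref{prop:search} requires.

The branch just described is never abandoned and cannot go on forever. It therefore reaches a norm of the required kind.
\end{proof}

\section{Approximate consistency}\label{sec:main}

From now on $Q$ has a log-concave density. We analyze one round of improvement. The input is $f\in\mathcal M_k$ and a number $m\in(0,1]$ with $\risk(f)\le m$. Let $\theta>0$ be a small constant. In this section the constants in $O(\cdot)$ depend only on $k$, and no constant depends on $m$.

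Fix $f^*\in\mathcal M_k$ with $\risk(f^*)\le\min(m,\opt_k+\theta m)$. It is a function of $Z=\ip{v^*}x$, normalized to have variance $1$, and
\begin{equation}\label{eq:close}
Q(f\ne f^*)\le2m .
\end{equation}

Mark in $[0,1]$ the points $0$, $1$ and $Q(Z\le t)$ for all thresholds $t$ of $f^*$. Let $\Psi$ be a rapidly growing function, fixed later. There is a constant $\Lambda\ge1$ for which the marked points fall into \emph{groups} of diameter at most $\Lambda m$, separated by gaps longer than $\Psi(\Lambda)m$. Indeed, put $\Lambda_0=1$ and $\Lambda_{j+1}=(k+1)\Psi(\Lambda_j)$. There are at most $k+1$ gaps, so one of the first $k+2$ disjoint ranges $(\Lambda_jm/(k+1),\Psi(\Lambda_j)m]$ contains the length of no gap. The algorithm tries all these values $\Lambda_j$.

Suppose there are at least two groups, and put $b=\Lambda m$. A group that contains $0$ or $1$ is a \emph{tail} group, and the others are \emph{inner}. We describe only the upper tail; the lower one is handled by reversing signs. Cover each group by a quantile interval of length $b$. This gives a slab $B$ perpendicular to $v^*$ with $Q(B)=b$, which is a halfspace for a tail group.

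Call a group \emph{removable} if $f^*$ takes a single value $y_0$ next to $B$ (on both sides, for an inner group) and
$$
\Pr[x\in B,\ y\ne y_0]\le(k+2)\theta m .
$$
Deleting its thresholds raises the risk by $O(\theta m)$.

\begin{definition}[Window]
For an affine function $\ell$ let $K_j=\{|\ell-2j|\le1\}$ and $K=K_{-1}\cup K_0\cup K_1$. We call $\ell$ a window for a group if $m/2\le Q(K)\le C_1m$ and the following hold for every threshold $t$ of the group:
\begin{itemize}
\item $Q(Z>t,\ \ell<-1)\le2\theta m$;
\item for an inner group, $Q(Z\le t,\ \ell>1)\le2\theta m$ and $Q(K_{\pm1})\ge Q(K)/5$;
\item for the upper tail group, $Q(\ell>3)\le2\theta m$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:window}
There is $C_1=C_1(k,\theta,\Lambda)$ such that, if $\Psi(\Lambda)$ is large enough in terms of $k,\theta,\Lambda$, one can compute in time $(d/m)^C$ a list of affine functions which with high probability contains a window for every group that is not removable.
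\end{lemma}
\begin{proof}
\emph{The algorithm.} Conditional distributions are sampled by rejection, and are skipped if the condition is too rare. Each stage uses fresh samples.

First we list norms. Apply Proposition~\ref{prop:list}, with $\alpha=\theta/\Lambda$, to the law $P$ of $x$ given $f(x)\ne y$. Add the empirical version of $\|\cdot\|_I$ for each of the at most $k+1$ slabs $I$ into which $f$ cuts the space.

For each listed norm $\|\cdot\|$ and a small constant $c_0$, solve the convex program
\begin{equation}\label{eq:prog}
\text{minimize }\E_Q(1+\ell)_+\quad\text{subject to }\|\ell\|\le c_0
\end{equation}
to additive error $m$, and call the solution $\ell_0$. Put $H=\{\ell_0\ge-1/2\}$. Let $\ell_1$ maximize the empirical version of $\|\ell\|_H/\|\ell\|$.

The candidate directions are those of $f$ and of all the $\ell_0$ and $\ell_1$. For each direction we list the affine functions given by a fine grid of offsets and scales.

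Fix a group, and call a norm \emph{correct} if $\|\cdot\|\asymp\|\cdot\|_B$. For a correct norm, \eqref{eq:anti} gives $\|\ell\|_Q\le C\|\ell\|/m$. So the standard Rademacher bound for Lipschitz losses lets us solve \eqref{eq:prog} from $(d/m)^C$ samples. Also,
\begin{equation}\label{eq:correct}
\text{if }\Pr[x\in B,\ f(x)\ne y]\ge\theta m,\text{ then a correct norm is listed,}
\end{equation}
because then $P$ and $Q_B$ have overlap at least $\theta/\Lambda$. The constants in the next two parts depend on $k,\theta,\Lambda$ but not on $\Psi(\Lambda)$.

\medskip
\emph{Inner groups.} Let $S$ be the increasing affine function of $Z$ with $B=\{|S|\le1\}$. Put
$$
a=\min(Q(S>0),Q(S<0)),\qquad w=a/b\ge\Psi(\Lambda)/\Lambda-1 .
$$
Thus $w$ is as large as we wish. Let $B^+$ be the slab with mass $a/2$ on each side of $S=0$. By the concavity in (L1), the density of $S$ is $\asymp b$ on $B^+$, so $B^+$ extends a distance $\asymp w$ each way. On any fixed interval the density is $(1+o(1))b/2$ as $w\to\infty$. Log-concavity of the tails gives $\E(1\pm S/w)_+\le Ca$ for one of the two signs.

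Decompose any affine function as
$$
\ell=\tau+\lambda S+e,\qquad e\perp 1,S\text{ in }L^2(Q_{B^+}),
$$
and write $\|e\|_+=\|e\|_{B^+}$. Apply Lemma~\ref{lem:slice} to the standardized pair $(S,e)$ under $Q_{B^+}$. For $s$ in any fixed interval, the laws of $e/\|e\|_+$ given $S=s$ have densities at most $C\exp(-c|t|)$, and are within $o(1)$ of each other in total variation. In particular
\begin{equation}\label{eq:norms}
\|\ell\|_B\asymp|\tau|+|\lambda|+\|e\|_+,\qquad
\|\ell\|_{B^+}\asymp|\tau|+w|\lambda|+\|e\|_+ .
\end{equation}
Call $\ell$ \emph{aligned} if $\lambda\ne0$ and $\|e\|_+\le C_2|\lambda|$, where $C_2$ is large enough for the first two steps below.

\emph{Step 1: the direction of $f$ is aligned, or a correct norm is listed, or the group is removable.} Write $f$ as a function of a nonconstant affine $\ell$, and suppose $\ell$ is not aligned. Normalize so that $\|e\|_+=1$ and $|\lambda|<1/C_2$. Let $D_0=6/\theta$. A bounded unimodal density changes little in total variation under a small shift. So for large $C_2$ and $w$, the function $Q(f=1\mid S=s)$ varies by at most $\theta/\Lambda$ on $[-D_0,D_0]$.

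The slab $\{1<S\le D_0\}$ has mass at least $D_0b/3$, and $f^*$ has a constant value $y_0$ on it. By \eqref{eq:close}, $Q(f\ne y_0\mid S=s)\le\theta/\Lambda$ for some $s$ in this range. Hence this probability is at most $2\theta/\Lambda$ on all of $[-D_0,D_0]$. The same argument on the left shows that $f^*$ equals $y_0$ there too. Thus $Q(B\cap\{f\ne y_0\})\le2\theta m$. Either \eqref{eq:correct} applies or the group is removable.

\emph{Step 2: for a correct norm, $\ell_1$ is aligned.} The functions $\pm S/w$ are feasible in \eqref{eq:prog}, so $Q(H)\le2\E(1+\ell_0)_+\le Ca$. For small $c_0$, \eqref{eq:norms} shows that $\ell_0=\tau+\lambda S+e$ has $|\tau|,\|e\|_+\le1/20$. So $H$ contains $B^+\cap\{\lambda S\ge0\}\cap\{|e|\le1/4\}$, which has mass at least $(\frac12-\frac1{25})a$. Thus $Q_H$ and $Q_{B^+}$ have constant overlap, and $\|\cdot\|_H\asymp\|\cdot\|_{B^+}$.

Comparing $\ell_1$ with $S$ and using \eqref{eq:norms}, the components of $\ell_1$ satisfy
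$$
|\tau|+w|\lambda|+\|e\|_+\ge cw\,(|\tau|+|\lambda|+\|e\|_+).
$$
For $w\ge2/c$ this gives $|\lambda|\ge\frac c2(|\tau|+\|e\|_+)$, so $\ell_1$ is aligned.

\emph{Step 3: an aligned direction carries a window.} We may normalize the aligned function to $S+e$ with $\|e\|_+\le C_2$. Let $D$ be a large constant, $D_1=D/100$ and $\ell=(S+e)/D$. For $|s|\le3D$, apply Lemma~\ref{lem:collar} to the set $\{S+e>s\}$ and the function $(S-s)/D_1$. We have $a_1\ge D_1b/2$ and $a_{-1}\le CD_1b\exp(-cD_1/C_2)$. This and the symmetric argument give, for large $D$,
\begin{equation}\label{eq:conf}
Q(S+e>s,\ S<s-D_1)\le\theta m,\qquad Q(S+e<s,\ S>s+D_1)\le\theta m .
\end{equation}
So $\{S+e>s\}$ and $\{S>s\}$ differ in mass at most $Db/50$, and each of $K_{-1},K_0,K_1$ has mass between $0.95Db$ and $1.05Db$. The thresholds of the group lie in $|S|\le1$, so \eqref{eq:conf} with $s=\pm D$ gives the remaining conditions.

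\medskip
\emph{The tail group.} Let $S$ be the increasing affine function of $Z$ with $B=\{S>0\}$ and $Q(S>-1)=2b$. By log-concavity, $Q(S>s)\le2^{-s}b$ for $s\notin(-1,0)$. Hence $\|S\|_B\le C$, and $\E(1+cS)_+\le C(c)\,b$ for every $c>0$. For large $\Psi(\Lambda)$, $f^*$ has a constant value $y_0$ on $\{-D<S<0\}$ for any constant $D$ we need.

Suppose a slab $I$ of $f$ with label $-y_0$ has $Q(I\cap B)\ge\theta m$. Choose a constant $L$ with $Q(S>L)\le\theta m/2$, and let
$$
a_j=Q(I\cap\{jL<S\le(j+1)L\}).
$$
This sequence is log-concave and $a_0\ge\theta m/2$. For $j_0=\lceil8/\theta\rceil$, \eqref{eq:close} gives $a_{-1}+\dots+a_{-j_0}\le2m$. So one of these terms is at most $a_0/2$, and from there on the sequence decays leftwards with ratio at most $2^{-1/j_0}$. Hence $Q(I)\le Cm$. Then $Q_I$ and $Q_B$ have constant overlap, and the norm of $I$ is correct.

If there is no such $I$, then $Q(B\cap\{f\ne y_0\})\le(k+1)\theta m$. Either \eqref{eq:correct} applies or the group is removable.

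So assume that we have a correct norm. For small $c_0$ we have $\|\ell_0\|_B\le1/8$. A constant multiple of $S$ is feasible in \eqref{eq:prog}, so $\E(1+\ell_0)_+\le Cb$. Therefore
$$
Q(|\ell_0|\le1/4)\ge3b/4,\qquad Q(\ell_0\ge-1/2)\le Cb .
$$
Take $\ell=\ell_0/D$ for a large constant $D$. Markov's inequality gives $Q(\ell>3)\le\theta m$ and $Q(B\cap\{\ell<-1\})\le\theta m$. The function $s\mapsto Q(\ell_0\ge s)$ is log-concave, and its values at $-1/2$ and $-1/4$ have bounded ratio. Hence $Q(\ell\ge-3)\le C^{D}b$, and $\ell$ is a window.

\medskip
\emph{The grid.} Both constructions satisfy the definition with room for a change of $\theta m$ in each set $\{\ell\le s\}$. The function $\ell$ has $\|\ell\|_Q\le C/m$ by \eqref{eq:anti}. It has variance at least $cm$, because it puts mass at least $cm$ on two sets at distance $2$. So a perturbation of $L^2(Q)$-norm $cm^3$ is harmless, and a grid of size polynomial in $1/m$ suffices.
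\end{proof}

The windows of different groups need not be parallel. The next lemma finds one direction that serves all of them.

\begin{lemma}\label{lem:assemble}
In time $(d/m)^C$ one can compute a list of directions such that, with high probability, one of them carries a classifier in $\mathcal M_k$ of risk at most $\opt_k+O(\theta m)$.
\end{lemma}
\begin{proof}
Let $s_t$ be the label just to the right of the threshold $t$, let $y_*$ be the leftmost label, and let $A_t^*=\{Z>t\}$. Suppose that sets $A_t=\{\ip vx>t'\}$, with $t'\in[-\infty,\infty]$, are nested in the same order as the $A_t^*$. Then $y_*+2\sum_ts_t\one_{A_t}$ belongs to $\mathcal M_k$, and its risk is a fixed number minus
\begin{equation}\label{eq:score}
\sum_ts_t\,\E[y\one_{A_t}].
\end{equation}

If there is only one group, then $m\ge1/\Lambda$. Apply Observation~\ref{obs:search} to $Q$ with colour $y$ and $\delta=\theta/\Lambda$. Some value of the offset gives the claim.

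Otherwise delete the removable groups from $f^*$, at a cost $O(\theta m)$. If no thresholds remain, any direction will do. Try all ways of choosing, from the list of Lemma~\ref{lem:window}, one window for each remaining group that contains thresholds. Apply Observation~\ref{obs:search} simultaneously to the measures $Q_K$ of these windows, with $\delta=\theta/C_1$. The colour of a point is its label together with the index $j$ of the part $K_j$ containing it. The standard deviation of $Z$ on $K$ lies between $cm$ and $C/\sqrt m$, so we can try all powers of two for the $\sigma_i$. For the right choices we obtain one vector $v$ and an offset for each group.

Fix a group with offset $\xi$, and put $A_t=\{\ip vx+\xi>t\}$. Let $\Phi(\xi)$ be the part of \eqref{eq:score} that comes from the thresholds of this group and from $x\in K$. Let $\Phi^*$ be the same quantity for the sets $A_t^*$. Summing over the thresholds of the group, define
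$$
V(\xi)=\sum_tQ(A_t\cap K_{-1})+\sum_tQ(K_1\setminus A_t),
$$
where the second sum is omitted for the tail group. Observation~\ref{obs:search} and the definition of a window give $\E\Phi\ge\Phi^*-O(\theta m)$ and $\E V=O(\theta m)$. So we can fix $\xi$ with
\begin{equation}\label{eq:xi}
\Phi-100(2k+1)V\ge\Phi^*-O(\theta m).
\end{equation}
Since $|\Phi|,|\Phi^*|\le kQ(K)$ and $Q(K)\ge m/2$, this forces $V\le Q(K)/100$ when $\theta$ is small.

For an inner group, Lemma~\ref{lem:collar} now applies to $A_t$ with the function $\ell$, and to the complement of $A_t$ with $-\ell$. Hence $A_t$ and $A_t^*$ differ outside $K$ in mass at most $4V+4\theta m$.

For the tail group, replace $A_t$ by the empty set whenever $Q(A_t\cap K)\le7V$. This keeps the sets nested, and changes $\Phi$ by at most $7V$ for each such $t$. Every other $A_t$ satisfies the hypothesis of Lemma~\ref{lem:collar}. In both cases the resulting set differs from $A_t^*$ outside $K$ in mass at most $2V+4\theta m$.

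The multiples of $V$ lost here total at most $9kV$, and \eqref{eq:xi} pays for them. So each group contributes to \eqref{eq:score} at least as much as it does for $f^*$, up to $O(\theta m)$.

It remains to check the order between groups. The bounds above give $|Q(A_t)-Q(A_t^*)|\le3C_1m$. We take $\Psi(\Lambda)\ge7C_1$, which is possible because $C_1$ does not depend on $\Psi(\Lambda)$. Then sets from different groups have their masses in the right order. All of them are halfspaces with the same normal $v$, so they are nested in that order.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
For every $k\ge1$ and $\gamma\in(0,1)$ there is an algorithm with the following guarantee. It receives $\varepsilon,\eta\in(0,1)$ and independent samples from any distribution on $\R^d\times\{-1,+1\}$ whose marginal on $\R^d$ has a log-concave density. In time polynomial in $d$, $1/\varepsilon$ and $\log(1/\eta)$ it returns $\hat f\in\mathcal M_k$ such that, with probability at least $1-\eta$,
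$$
\risk(\hat f)\le(1+\gamma)\,\opt_k+\varepsilon .
$$
\end{theorem}
\begin{proof}
Given $f$ with $\risk(f)\le m$, compute the list of Lemma~\ref{lem:assemble}. Repeat independently and merge the lists to lower the failure probability. For every listed direction, find the best $k$ thresholds on a fresh sample by dynamic programming, and keep the best classifier overall. For $\theta$ small in terms of $k$ and $\gamma$, the VC bound shows that its risk is at most $\opt_k+\gamma m/4$.

Start from a constant classifier $f_0$. Obtain $f_{j+1}$ from $f_j$ by this procedure with $m_j=2^{-j}$, stopping after the first round with $m_j\le\varepsilon$. Let $J$ be the first index with $m_J\le\max(4\opt_k,\varepsilon)$. For $j<J$ we have $\opt_k+\gamma m_j/4\le m_{j+1}$. By induction $\risk(f_J)\le m_J$, and so
$$
\risk(f_{J+1})\le\opt_k+\gamma m_J/4\le(1+\gamma)\opt_k+\varepsilon/4 .
$$
Return the $f_j$ that does best on a final validation sample.
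\end{proof}

\section{Log-concave classes}

MELC works with the densities of the two classes. It is therefore natural to ask whether Theorem~\ref{th:main} holds when each class, rather than their mixture, is log-concave. We show that it does not in the statistical query model. There an algorithm chooses functions $\psi(x,y)\in[-1,1]$ and learns their expectations up to a tolerance. The proof uses the hidden-direction method of \cite{dks17}.

\begin{theorem}\label{th:lower}
For every integer $a\ge1$ there is $t>0$ such that the following holds. Suppose an algorithm makes $d^a$ statistical queries of tolerance $d^{-a}$ and outputs a unit vector $u$. Then there are a distribution with two equally likely log-concave classes and valid answers to the queries for which $\opt_2\le t/d$, while with probability $1-o(1)$ as $d\to\infty$ every measurable function of $\ip ux$ has risk at least $\sqrt{\log d}/(6d)$.
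\end{theorem}
\begin{proof}
Let $n=6a$ and let $\varphi$ be the standard Gaussian density. Choose smooth functions $\psi_0,\dots,\psi_n$, supported in $(-1,1)$, with $\int s^i\psi_j(s)\,ds=\one_{i=j}$. Put
$$
q=\varphi\one_{[-t,t]}+\sum_{j\le n}\psi_j\int_{|s|>t}s^j\varphi(s)\,ds .
$$
The correction tends to $0$ in $C^2$ as $t\to\infty$. So for a large constant $t$, $q$ is a log-concave density on $[-t,t]$ with the same first $n$ moments as $\varphi$.

For a unit vector $v$, let the positive class have density $q$ along $v$ and be an independent standard Gaussian on $v^\perp$. Let the negative class be $\mathcal N(0,d^2I)$. The slab $\{|\ip vx|\le t\}$ has risk at most $t/d$.

Now let $|\ip uv|\le1/2$. Along $u$ the positive class is a variable bounded by $t$ plus an independent Gaussian with variance in $[3/4,1]$. Its density is at least $c\exp(-\frac23(|s|+t)^2)$. For large $d$, both projected classes thus have density at least $1/(3d)$ on $|s|\le\frac12\sqrt{\log d}$. The least risk of a function of $\ip ux$ is half the integral of the smaller density, which is at least $\sqrt{\log d}/(6d)$.

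Take $v$ uniformly at random. Let $1+L_v$ be the density of the positive class with respect to $\mathcal N(0,I)$. The Hermite expansion of $L_v$ starts in degree $n+1$, so $|\ip{L_v}{L_{v'}}|\le C|\ip v{v'}|^{n+1}$ in Gaussian $L^2$. For $|\psi|\le1$ it follows that
$$
\E_v\ip\psi{L_v}^2\le\big(\E_{v,v'}\ip{L_v}{L_{v'}}^2\big)^{1/2}\le Cd^{-(n+1)/2}.
$$
Answer all queries as if the positive class were $\mathcal N(0,I)$. By Chebyshev's inequality, all these answers are valid except with probability $Cd^{3a-(n+1)/2}=o(1)$. The output produced from them is independent of $v$, so $|\ip uv|\le1/2$ with probability $1-o(1)$. Some fixed $v$ achieves the same bound.
\end{proof}

In this example a threshold on $|x|^2$ has exponentially small risk. The difficulty lies entirely in finding the projection.

\section{Conclusions}

For log-concave features and arbitrary labels, the best classifier with $k$ thresholds can be approximated within any factor $1+\gamma$, by a classifier of the same form, in polynomial time. The known lower bounds rule out the factor $1$, and Theorem~\ref{th:lower} rules out every constant factor for statistical query algorithms on a mixture of two log-concave distributions.

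The algorithm is not practical. The degree of its running time depends on $k$ and $\gamma$ through two compactness arguments and the iteration of $\Psi$, and we have not estimated it. Finding the right degree remains open, as does a proper scheme for functions of halfspaces that are not parallel.

\end{document}
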